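# On the Range of Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions can solve an inverse problem regularized by the total gradient variation. In dimension $2\le d\le 7$, a function $u$ is such a solution if and only if $\int_0^\infty |\{u_r\ne u^r\}|\,r^{-d-1}dr<\infty$, where $u_r$ and $u^r$ are its morphological opening and closing by balls of radius $r$. The equivalence fails for every $d\ge 8$. The main step is a Calderón–Zygmund estimate for the $1$-Laplacian which controls all level sets at once. As a by-product, we identify the atoms of the total variation ball that can occur in a representer theorem.

## 1 Introduction

Let $d\ge2$ and $V=L^{d/(d-1)}(\mathbb R^d)$. Given a continuous linear map $\Phi:V\to\mathbb R^m$ and a data fitting term $f$, consider
$$\min_{v\in V}\ f(\Phi v)+TV(v).\tag{1}$$
We call $u\in V$ *attainable* if it solves (1), with a finite value, for some $m$, $\Phi$ and $f$. This article asks how attainability can be read off the function $u$ itself.

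**Representer theorems and attainable images.** Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss [6] showed that, for convex $f$, the extreme solutions of (1) are combinations of at most $m$ *atoms*; see also [7]. The atoms are the extreme points of $\{TV\le1\}$, that is, the signed and normalized indicators of simple sets [2, 16].

This description leaves our question open in two ways. Some atoms never occur, as Meyer's example of the square shows [22]. Moreover, a solution which is not extreme may have a continuum of levels, even for $m=1$.

**The source condition.** By duality, $u$ is attainable exactly when $\partial TV(u)\neq\emptyset$. This is the basic form of the source condition behind the stability theory of (1) [9, 12, 14]. It amounts to the existence of a calibrating vector field [8], which has been constructed for particular shapes, such as smooth sets and suitable planar convex sets [1, 12]. We know of no earlier necessary and sufficient geometric condition for a general function.

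**Regularity of a single level set.** The level sets of an attainable function have a variational mean curvature in $L^d$. Such sets are studied in [3, 18]. For a curvature in $L^p$ with $p>d$, Massari proved partial $C^{1,\alpha}$ regularity [20], and Schmidt and Schütt found the optimal exponent [24, 25].

These results concern one set at a time, whereas attainability requires one curvature function common to all levels. For instance, $(1-|x|^2)_+$ is not attainable, although its level sets are balls.

**Openings and touching balls.** The opening of a set is the union of the balls of a given radius that it contains. The volume it removes, as a function of the radius, is Matheron's granulometry [21]. Openings are known to describe total variation minimizers when the datum is a planar convex set [1, 15]. They also resemble the envelopes of paraboloids in Caffarelli's $W^{2,p}$ theory [10].

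**Contributions.** We show that the granulometry decides attainability for every function when $d\le7$ (Theorem 1). The difficult implication is an a priori estimate (Theorem 2). If
$$-\operatorname{div}\frac{Du}{|Du|}=\eta\in L^p,$$
then the inverse radius of the balls touching the level sets of $u$ belongs to $L^p(\mathbb R^d)$.

Integration is with respect to Lebesgue measure, and nothing is assumed about the spacing of the level sets. Applying an elliptic estimate on each level set and using the coarea formula would introduce the weight $|Du|$ instead. Second-order $L^2$ estimates are known for the $q$-Laplacian with $q>1$ [13]. To our knowledge, the present estimate for $q=1$ is new.

The proof follows the good-$\lambda$ strategy of [10]. It uses De Giorgi's harmonic approximation, and the sliding of test surfaces as in [11, 23]. The new step is an Alexandrov–Bakelman–Pucci type count of the volume *between* consecutive level sets. This count telescopes, so that no constant depends on the number of levels.

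## 2 Notation and Preliminaries

We set $n=d-1$. Balls are open, $|E|$ is the Lebesgue measure and $P(E)$ the perimeter. We use the basic theory of sets of finite perimeter as presented in [19].

**Certificates.** A *certificate* of $u\in V$ is an element of $\partial TV(u)$. In other words, it is a function $\eta\in L^d$ such that $\int\eta v\le TV(v)$ for all $v\in V$, with equality for $v=u$.

**Openings, closings, curvature.** For $r>0$, the opening and the closing of $u$ are
$$u_r(x)=\sup_{|z-x|<r}\ \operatorname*{ess\,inf}_{B(z,r)}u,\qquad u^r=-(-u)_r .$$
As $r$ grows, $u_r$ decreases and $u^r$ increases. We have $u_r\le u\le u^r$ at the Lebesgue points of $u$. Define
$$\kappa_u(x)=\inf\{1/r:\ u_r(x)=u^r(x)\}\in[0,\infty].$$
By the layer cake formula,
$$\int\kappa_u^p=p\int_0^\infty|\{u_r\ne u^r\}|\,\frac{dr}{r^{p+1}}.\tag{2}$$
If $u$ is $C^2$ near $x$ and $\nabla u(x)\ne0$, then $\kappa_u(x)$ bounds the absolute values of all principal curvatures of the level set at $x$.

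For a set $E$, we write $O_rE$ for the union of the balls of radius $r$ contained in $E$ up to a null set.

**$\eta$-sets.** Given $\eta\in L^d$, a set $E$ of locally finite perimeter is an *$\eta$-set* if
$$P(E;B)\le P(F;B)+\int_{E\Delta F}|\eta|\quad\text{whenever }B\text{ is a ball and }E\Delta F\Subset B.\tag{3}$$
Such sets satisfy the usual density estimates [18]. If $X\in\operatorname{supp}D1_E$ and $\|\eta\|_{L^d(B(X,r))}$ is below a dimensional constant, then $E$ and its complement each fill a fixed fraction of $B(X,r)$. Hence $\operatorname{supp}D1_E$ agrees with the reduced boundary $\partial^*E$ up to an $\mathcal H^n$-null set.

We always identify an $\eta$-set with the largest open set that it contains up to a null set. The complement, normalized in this way, is an $\eta$-set, denoted by $E^*$.

**Level sets.** Let $\eta$ be a certificate of $u$. By the coarea formula,
$$P(\{u>t\})=\int_{\{u>t\}}\eta\ \text{ for a.e. }t>0,\qquad P(\{u\le t\})=-\int_{\{u\le t\}}\eta\ \text{ for a.e. }t<0.$$
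Since $|\int_F\eta|\le P(F)$ whenever $|F|<\infty$, almost every $\{u>t\}$ is an $\eta$-set.

Moreover, $u$ has compact support, as shown for $d=2$ in [12]. Indeed, let $c_d$ be the isoperimetric constant, and choose $R$ with $\|\eta\|_{L^d(\{|x|>R\})}\le c_d/2$. Any set $E$ in the last display satisfies $P(E)\le2\int_{B(0,R)}|\eta|$, so its volume is bounded independently of $t$. Comparison with $E\cap B(0,s)$ shows that $g(s)=|E\setminus B(0,s)|$ satisfies $c_dg^{n/d}\le-4g'$ for a.e. $s>R$. Thus $g$ vanishes at a radius independent of $t$.

## 3 A characterization of attainable images

### 3.1 Main result

**Theorem 1.** *Let $2\le d\le7$ and $u\in V$. The following are equivalent:*

1. *$u$ is attainable;*
2. *$u$ has a certificate;*
3. *$\kappa_u\in L^d$, that is, $\displaystyle\int_0^\infty|\{u_r\ne u^r\}|\,r^{-d-1}dr<\infty$.*

*In that case $u$ has a certificate satisfying $|\eta|\le d\,\kappa_u$ almost everywhere.*

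The proof is given in Section 6.

**Remark 1 (Assumptions and constant).** Condition 3 does not presuppose that $TV(u)$ is finite. The constant $d$ is optimal, as the indicator of a ball shows.

**Remark 2 (Examples).** For the indicator of a square, $|\{u_r\ne u^r\}|=(4-\pi)r^2$ when $r$ is small, and we recover Meyer's example. For $u=(1-|x|^2)_+$ we have $\kappa_u=1/|x|$ in the unit ball, so $u$ is not attainable. Its truncation $\min(u,1/2)$ is attainable.

### 3.2 A Calderón–Zygmund estimate

Above the critical exponent, the equivalence is quantitative.

**Theorem 2.** *Let $2\le d\le7$ and $d<p<\infty$. Every certificate $\eta$ of $u\in V$ satisfies*
$$\|\kappa_u\|_{L^p}\le C(d,p)\,\|\eta\|_{L^p}.$$

Together with Theorem 1, this shows that for attainable $u$ the least $L^p$ norm of a certificate is comparable to $\|\kappa_u\|_{L^p}$. Where $u$ is smooth and $\nabla u\neq0$, Theorem 2 bounds the whole second fundamental form of the level sets in $L^p(dx)$, although $\eta$ prescribes only its trace.

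### 3.3 The restriction on the dimension

**Proposition 1.** *For every $d\ge8$, there is a bounded set whose indicator $u$ has a bounded, compactly supported certificate, while $\kappa_u\notin L^p$ for all $p\ge d$.*

*Proof.* Let $S=\{|x'|<|x''|\}\subset\mathbb R^4\times\mathbb R^4$. The minimal foliation of [5] provides a divergence-free unit field $z_0$, continuous off the origin and equal to the outer normal on $\partial S$. Let $E$ be a bounded set which equals $S$ in $B(0,2)$ and is smooth off the origin.

Choose a smooth, compactly supported field $z_1$ with $|z_1|\le1$, equal to the outer normal on $\partial E\setminus B(0,1)$. Choose a cutoff $\chi$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Then $z=\chi z_0+(1-\chi)z_1$ has bounded divergence, and $\operatorname{div}z$ is a certificate of $1_E$.

Since $S$ contains no half-space, a blow-up gives $\kappa_{1_E}(x)\ge c/|x|$ for small $x\in E$. This settles $d=8$.

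For $d>8$, translate $E$ and $z$ into $\mathbb R^7\times(1,\infty)$ and rotate them about $\mathbb R^7$ in $\mathbb R^7\times\mathbb R^{d-7}$. This adds a bounded term to the divergence. The same lower bound holds, with $|x|$ replaced by the distance to a sphere of codimension $8$. ∎

## 4 Applications

In this section $2\le d\le 7$.

### 4.1 Denoising

In the plane, $u$ minimizes $\frac12\|v-g\|_{L^2}^2+\alpha TV(v)$ if and only if $(g-u)/\alpha$ is a certificate of $u$. Theorem 1 therefore gives the range of the Rudin–Osher–Fatemi model.

**Corollary 1.** *For any $\alpha>0$, the denoised images obtained as $g$ runs through $L^2(\mathbb R^2)$ are exactly the functions $u\in L^2(\mathbb R^2)$ with $\int_0^\infty|\{u_r\ne u^r\}|\,r^{-3}dr<\infty$.*

### 4.2 Changes of coordinates

The total variation is not affine invariant. For $d\ge3$, the mean curvature of an affine image of a surface even depends on all its principal curvatures. Nevertheless, the following holds.

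**Corollary 2.** *If $u$ is attainable and $T$ is an invertible affine map, then $u\circ T$ is attainable.*

*Proof.* The preimage under $T$ of a ball of radius $r$ is a union of balls of radius $c_Tr$. Hence $\kappa_{u\circ T}\le c_T^{-1}\kappa_u\circ T$ almost everywhere. ∎

### 4.3 Exposed atoms and exact recovery

We say that $u$ is *recoverable from $m$ measurements* if, for some continuous linear $\Phi:V\to\mathbb R^m$, it is the only minimizer of $TV$ under the constraint $\Phi v=\Phi u$.

**Proposition 2.** *A nonzero $u\in V$ is recoverable from $m$ measurements if and only if $\kappa_u\in L^d$, $u$ takes finitely many values, and the complement of $\Sigma=\operatorname{supp}Du$ has at most $m$ bounded components.*

*In particular, an atom $\psi$ is an exposed point of $\{TV\le1\}$ if and only if $\kappa_\psi\in L^d$. No other atom occurs in a convex decomposition of $u/TV(u)$ with $u$ attainable.*

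*Proof.* A recoverable $u$ takes finitely many values by [6], and $\kappa_u\in L^d$ by Theorem 1. So assume these two properties, and let $\eta$ be a certificate.

By Section 2, $\Sigma$ is compact and $|Du|\ge c\,\mathcal H^n|_\Sigma$. Let $W$ be the span of the indicators of the bounded components of $\mathbb R^d\setminus\Sigma$. Normals of sets of finite perimeter agree up to sign on common boundaries. Hence each $v\in W$ satisfies $Dv=a\,Du$ with $a$ bounded, and $t\mapsto TV(u+tv)$ is affine near $0$. Recovery therefore requires $\Phi$ to be injective on $W$, so $\dim W\le m$.

Conversely, assume $\dim W\le m$. By the Hahn–Banach theorem, $\eta=\operatorname{div}z$ with $|z|\le1$. Put $\varphi=\min(1,\operatorname{dist}(\cdot,\Sigma))$ and $\eta'=\operatorname{div}((1-\varphi)z)\in L^d$. Mollification gives
$$\int\eta'v\le\int(1-\varphi)\,d|Dv|,\qquad\Big|\int(\eta-\eta')u\Big|\le\int\varphi\,d|Du|=0 .$$
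So $\eta'$ is a certificate of $u$, and $\int\eta'v=TV(v)$ forces $v\in W$. It remains to complete $\eta'$ by $\dim W-1$ measurements so that $\Phi$ is injective on $W$.

If $u$ is an atom, extremality and the local affinity of $TV$ give $\dim W=1$, so $\eta'$ exposes $u$. Finally, a certificate of $u$ is a certificate of each term in a convex decomposition of $u/TV(u)$. ∎

## 5 Conclusion

The representer theorem of [6] builds the solutions of (1) from the extreme points of the total variation ball. Theorem 1 says which functions are solutions in the first place, through a quantity computed by two morphological filters.

Two points are left open. At the critical exponent $p=d$, we prove that $\|\kappa_u\|_{L^d}$ is finite, but we do not bound it in terms of $\|\eta\|_{L^d}$ alone. We also do not treat bounded domains, where a condition at the boundary should appear.

## 6 Proofs of Section 3

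### 6.1 From curvature to certificates

We first show that conditions 1 and 2 are equivalent. An attainable $u$ minimizes $TV$ under the constraint $\Phi v=\Phi u$. The function $y\mapsto\inf\{TV(v):\Phi v=y\}$ is a seminorm on the finite-dimensional space $\Phi(\operatorname{dom}TV)$. It has a subgradient $\xi$ at $\Phi u$, and $\Phi^*\xi$ is a certificate. Conversely, given a certificate $\eta$, take $\Phi v=\int\eta v$ and $f(s)=\frac12(s-\Phi u-1)^2$.

Now assume $\kappa_u\in L^d$. We use a comparison with balls which is classical in the theory of variational curvatures (cf. [4]). If $B=B(z,r)$, the field $(x-z)/r$ gives $P(B\cap F)\ge\frac dr|B\cap F|$, while $P(B)=\frac dr|B|$. By submodularity,
$$P(F\cup B)\le P(F)+\tfrac dr|B\setminus F|.$$
Adding countably many balls and using lower semicontinuity, we obtain for every set $E$
$$P(F\cup O_rE)\le P(F)+\tfrac dr|O_rE\setminus F|.\tag{4}$$

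Let $v\in V$. Put $E=\{u>t\}$ and $F=\{v>t\}$, where $t\ne0$ and $|\{u=t\}|=0$. Then $|E\Delta F|<\infty$, and almost every $x\in E$ lies in $O_rE$ for all $r<1/\kappa_u(x)$.

Fix $\beta>1$ and set $r_k=r_0\beta^{-k}$. The sets $O_{r_k}E$ increase to $E$ up to a null set, and $1/r_k\le\beta\kappa_u$ almost everywhere on $O_{r_k}E\setminus O_{r_{k-1}}E$. Apply (4) successively with $r=r_0,r_1,\dots$, then let $r_0\to\infty$ and $\beta\to1$. This gives
$$P(E\cup F)\le P(F)+d\int_{E\setminus F}\kappa_u.$$
The same argument for the complements of $E$ and $E\cup F$ gives $P(E)\le P(E\cup F)+d\int_{F\setminus E}\kappa_u$. Integrating in $t$,
$$TV(u)\le TV(v)+d\int\kappa_u|v-u|\qquad\text{for all }v\in V.$$
Taking $v=0$ shows that $TV(u)<\infty$. The last term is convex and continuous in $v$, so the sum rule for subdifferentials provides a certificate with $|\eta|\le d\kappa_u$.

The rest of this section proves the implication $2\Rightarrow3$ and Theorem 2.

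### 6.2 Flat $\eta$-sets

A point $X$ is *$\gamma$-quiet* if $\|\eta\|_{L^d(B(X,1/\gamma))}\le\gamma$. If $X$ is $\gamma/2$-quiet and $\gamma\le1$, every point of $B(X,1)$ is $\gamma$-quiet. The assumption $d\le7$ enters only through the next lemma.

**Lemma 1.** *For every $\omega>0$ there is $\gamma>0$ with the following property. If $E$ is an $\eta$-set and $X$ is $\gamma$-quiet, there are a unit vector $\nu$ and $c\in\mathbb R$ such that, for $|v|<3$,*
$$v\cdot\nu<c-\omega\ \Longrightarrow\ X+v\in E\ \Longrightarrow\ v\cdot\nu<c+\omega.$$

*Proof.* Take counterexamples with $X=0$ and $\gamma\to0$. By (3), a subsequence converges in $L^1_{\rm loc}$ to a set which minimizes the perimeter in every ball. For $d\le7$, such a set is empty, the whole space, or a half-space [17, Ch. 17]. The density estimates turn $L^1$ convergence into the stated inclusions. ∎

In coordinates $(x,y)\in\mathbb R^n\times\mathbb R$, we say that $E$ is *trapped between $g$ and $g'$* in a region if $\{y<g(x)\}\subset E\subset\{y<g'(x)\}$ there.

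**Lemma 2.** *For every $\tau\in(0,1)$ there is $\delta>0$ with the following property. Let $0<h<\delta$, and let $E$ be an $\eta$-set trapped between $-h$ and $h$ in $\Omega=\{|x|<1,|y|<1\}$. Assume that*
$$\|\eta\|_{L^d(\Omega)}\le\delta,\qquad\int_{\Omega\cap\{|y|<4h\}}|\eta|^n\le\delta h^{n+1}.$$
*Then there is a harmonic function $w$ on $\{|x|<1\}$, with $|w|\le1$, such that $E$ is trapped between $h(w-\tau)$ and $h(w+\tau)$ in $\Omega\cap\{|x|<7/8\}$.*

*Proof.* Consider a sequence of counterexamples with $\delta\to0$. Write $\mu=|D1_E|$, and let $\nu=(\nu',\nu_d)$ be the outer normal.

*Step 1: an energy inequality.* Let $\psi\ge-3$ be a fixed smooth function, equal to $2$ near $|x|=1$. Constants may depend on $\psi$. For $s\in(0,1)$ define, within $\Omega$,
$$A_s=E\cap\{y>h(\psi+s)\},\quad \Gamma_s=\partial^*E\cap\{y>h(\psi+s)\},\quad S_s=E\cap\{y=h(\psi+s)\},$$
and put $g(s)=|A_s|/h$. For a.e. $s$, comparison with $E\setminus A_s$ gives
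$$\mu(\Gamma_s)\le\mathcal H^n(S_s)+\int_{A_s}|\eta|.\tag{5}$$
The unit field $\xi$ proportional to $(-h\nabla\psi,1)$ satisfies $|\operatorname{div}\xi|\le Ch$. The divergence theorem on $A_s$, (5) and Hölder's inequality yield
$$\tfrac12\int_{\Gamma_s}|\nu-\xi|^2d\mu\le\int_{A_s}(|\eta|+Ch)\le Ch^2g(s)^{1-1/n}.\tag{6}$$

*Step 2: compactness.* Take $\psi=-3$ on a given compact subset of $\{|x|<1\}$. Above that subset, (5) and (6) show that $\mu$ is bounded and that $\int|\nu-e_d|^2d\mu\le Ch^2$. In particular $\int|\nu'|\,d\mu\le Ch$ and $\int(\nu_d)_-\,d\mu\to0$.

The stretched sets $\{(x,y):(x,hy)\in E\}$ therefore have locally bounded perimeter. A subsequence converges in $L^1_{\rm loc}$ to a set whose indicator is nonincreasing in $y$. This limit is the subgraph of a function $w$ with $|w|\le1$.

*Step 3: the limit is harmonic.* Let $\zeta\in C_c^\infty(\{|x|<1\})$, and deform $\partial E\cap\Omega$ by $(x,y)\mapsto(x,y+th\zeta(x))$, with $t$ small and fixed. The new area element is $|(\nu'-th\nu_d\nabla\zeta,\nu_d)|\,d\mu$. Hence (3) gives
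$$th\int\nu_d\,\nu'\cdot\nabla\zeta\,d\mu\le Ct^2h^2+C\delta^{1/n}h^2 .$$
The number $t$ is arbitrary and of either sign, and $\int(1-\nu_d)\,d\mu=O(h^2)$ above the support of $\zeta$. It follows that
$$\int_{E\cap\Omega}\Delta\zeta=\int\nu'\cdot\nabla\zeta\,d\mu=o(h).$$
Dividing by $h$, we obtain $\int w\Delta\zeta=0$.

*Step 4: uniform convergence.* Now choose $\psi>w$ with $\psi=w+\tau/2$ on $\{|x|\le7/8\}$. Then $g(0)\to0$. By (5) and the isoperimetric inequality,
$$P(A_s)\le2\mathcal H^n(S_s)+C\delta P(A_s),$$
so that $P(A_s)\le C|g'(s)|$.

Let $h\,\ell(x)$ be the length of the vertical section of $A_s$ above $x$. Then $|\{\ell>0\}|\le P(A_s)$. Apply the divergence theorem to the fields $(\phi(x),h\nabla\psi\cdot\phi(x))$, which are tangent to $S_s$. With (6), this gives
$$|D\ell|(\mathbb R^n)\le\frac Ch\int_{\Gamma_s}|\nu-\xi|\,d\mu\le C|g'|^{\frac12}g^{\frac12-\frac1{2n}}.$$
The Sobolev inequality in $\mathbb R^n$ gives $g=\int\ell\le C|\{\ell>0\}|^{1/n}|D\ell|(\mathbb R^n)$. Thus $-g'\ge c\,g^{(n+1)/(n+2)}$ as long as $g>0$.

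Since $g(0)\to0$, eventually $g(\tau/4)=0$. This is the upper inclusion. The lower one follows from the same argument for $E^*$, and we reach a contradiction. ∎

### 6.3 Boxes and anchors

For a point $X$, a unit vector $e$ and $0<r\le1$, define the *box*
$$Q(X,e,r)=\{X+v:\ |v|<r,\ |v\cdot e|<r^2\}.$$
Its volume is comparable to $r^{d+1}$. A box $Q$ is *$\delta$-heavy* if $\int_Q|\eta|^n>\delta|Q|$. Let $\sigma_\delta(X,e)$ be the supremum of the radii $r\le1$ for which $Q(X,e,r)$ is $\delta$-heavy, with $\sup\emptyset=0$. For fixed $\delta$, Hölder's inequality shows that $\sigma_\delta$ is as small as we wish at $\gamma$-quiet points, provided $\gamma$ is small.

Let $A\ge1$. We call $(X,e)$ an *$A$-anchor of $E$ at scale $r$* if

- **(a)** $E$ contains the ball $\{X+v:\ v\cdot e<-r^2-A|v|^2\}$;
- **(b)** $E$ does not contain $Q(X,e,r)$.

Both properties persist at larger scales. The next lemma turns this one-sided information into two-sided information.

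**Lemma 3.** *For every $A\ge1$ there is $K=K(d,A)\ge1$ with the following property. Given $\tau\in(0,1)$, there are $\delta,r_1,\gamma>0$ such that, if $X$ is $\gamma$-quiet and $(X,e)$ is an $A$-anchor of an $\eta$-set $E$ at a scale $r$ with $\sigma_\delta(X,e)\le r\le r_1$, then:*

1. *in coordinates centred at $X$ with vertical direction $e$, there is a harmonic function $w$ on $\{|x|<8r\}$, with $|w|\le Kr^2$, such that $E$ is trapped between $w-\tau r^2$ and $w+\tau r^2$ in $\{|x|<7r,|y|<1/2\}$;*
2. *$v\cdot e<K(r^2+|v|^2)$ whenever $X+v\in E$ and $|v|<1$.*

*Proof.* Let $(T_s)$ be the statement that $E$ is trapped between $\pm Ks^2$ in $\{|x|<8s,|y|<1/2\}$. We prove it for the scales $s=2^jr\le r_1$ by downward induction.

Let $\bar s\in(r_1/2,r_1]$ be the largest of these scales. Apply Lemma 1 with $\omega=r_1^2/4$, and write $\nu=(\nu',\nu_d)$. Property (b) gives $c\le\bar s|\nu'|+2\bar s^2$. Property (a), at the points with $|x|=2\bar s$ and $y=-7A\bar s^2$, gives $2\bar s|\nu'|\le c+8A\bar s^2$. Hence $|\nu'|\le10A\bar s$ and $|c|\le12A\bar s^2$. Moreover $\nu_d>0$, because $X-e/(2A)\in E$. So $(T_{\bar s})$ holds if $K\ge CA$.

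Assume $(T_s)$. Dilate by $1/(8s)$, which replaces $\eta$ by $8s\,\eta(8s\,\cdot)$, and put $h=Ks/8$. The region $\{|x|<8s,|y|<4Ks^2\}$ lies in $Q(X,e,(9+2\sqrt K)s)$, which is not $\delta$-heavy. For small $\delta,r_1,\gamma$, Lemma 2 therefore applies with accuracy $\tau/K$. It gives conclusion 1 at scale $s$.

By (a), $w\ge-CAs^2$ on $\{|x|<7s\}$. By (b), $w\le2s^2$ at some point of $\{|x|<s\}$. Harnack's inequality gives $|w|\le C_0As^2$ on $\{|x|<4s\}$, with $C_0=C_0(d)$. If $K\ge4(C_0A+1)$, we obtain $(T_{s/2})$. This proves conclusion 1.

Conclusion 2 is trivial unless $0<y<1/2$. For $|x|<8\bar s$, it follows from $(T_s)$ at the smallest scale $s$ with $|x|<8s$. For $|x|\ge8\bar s$, it follows from the bounds on $\nu'$ and $c$. ∎

A family of sets is *nested* if it is totally ordered by inclusion. Nestedness forces nearby boxes to be almost parallel, which gives a Vitali property.

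**Lemma 4.** *Let $\mathcal E$ be a nested family of $\eta$-sets, and let $A,\delta,r_1,\gamma$ be as in Lemma 3. Consider any collection of boxes $Q(X,e,r)$ such that $X$ is $\gamma$-quiet, $(X,e)$ is an $A$-anchor of a member of $\mathcal E$ at scale $r$, and $\sigma_\delta(X,e)\le r\le r_1/2$. There is a countable disjoint subcollection $Q(X_j,e_j,r_j)$ such that each box of the collection satisfies, for some $j$,*
$$r\le2r_j,\qquad|e-e_j|\le Lr_j,\qquad X\in Q(X_j,e_j,Lr_j),$$
*where $L=L(d,A)$.*

*Proof.* The usual greedy selection gives a disjoint subcollection such that each box meets a selected one with $r\le2r_j$. Let $W$ be a common point. Both pairs are anchors at scale $s=2r_j$, of two sets $E'\subset E''$. Let $e'$ and $e''$ be the corresponding directions.

For $|v|\le s$, property (a) for $E'$ and Lemma 3(2) for $E''$ give
$$v\cdot e'<-Cs^2\ \Longrightarrow\ W+v\in E'\subset E''\ \Longrightarrow\ v\cdot e''<Cs^2.\tag{7}$$
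If $e'\ne e''$, take $v=s(e''-e')/|e''-e'|$. Then $v\cdot e''=-v\cdot e'=s|e''-e'|/2$, so $|e''-e'|\le2Cs$. The assertion on $X$ follows by writing $X-X_j=(X-W)+(W-X_j)$. ∎

### 6.4 The measure estimate in a box

We need a stable form of the Alexandrov–Bakelman–Pucci inequality.

**Lemma 5.** *Given $C_1,\theta>0$, there is $\tau>0$ with the following property. On $\{|x|<3\}\subset\mathbb R^n$, let $|g-w|\le2\tau$, where $w$ is harmonic and $|w|\le C_1$. Let $B$ be a unit ball centred in $\{|x|<1\}$. Then the set of $a\in\mathbb R^n$ for which $g(x)+\frac12|x-a|^2$ attains its minimum in $B$ has outer measure at most $(1+\theta)|B|$.*

*Proof.* Take counterexamples with $\tau\to0$. We may assume that the functions $w$ converge locally uniformly and that the balls converge. The sets of parameters $a$ are uniformly bounded. Their limit points belong to the compact set $\mathcal K$ of those $a$ for which the limit function $w+\frac12|\cdot-a|^2$ attains its minimum in the closed limit ball.

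At such a minimum, $a=x+\nabla w(x)$ and $I+D^2w(x)\ge0$. This matrix has trace $n$, so its determinant is at most $1$. The area formula gives $|\mathcal K|\le|B|$. The sets under consideration eventually lie in any neighbourhood of $\mathcal K$, which is a contradiction. ∎

For a nested family $\mathcal E$ and $\lambda>0$, put
$$N(\lambda)=\bigcup_{E\in\mathcal E}\big(E\setminus O_{1/\lambda}E\big).$$
In the following lemma, it is essential that $M$ depends neither on $\varepsilon$ nor on the number of sets.

**Lemma 6.** *There is $M=M(d)\ge2$ such that, for every $\varepsilon>0$, there are $\delta',r_*,\gamma>0$ with the following property. Let $\mathcal E$ be a finite nested family of $\eta$-sets. Let $X$ be $\gamma$-quiet, and let $(X,e)$ be a $1$-anchor of some $E_0\in\mathcal E$ at a scale $r$ with $\sigma_{\delta'}(X,e)\le r\le r_*$. Then*
$$|N(M)\cap Q(X,e,r)|\le\varepsilon\,r^{d+1}.$$

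*Proof.* The constants $C$ and $M$ depend only on $d$. The other parameters are chosen in the following order. First $\theta$ is small in terms of $\varepsilon$. Next $\tau\le\theta^3$ is given by Lemma 5. Then $\delta$ is given by Lemma 3, for this $\tau$ and the finitely many values of $A$ used below, and $\delta'=\theta^{n+5}\delta$. Finally $r_*$ and $\gamma$ are taken small.

Write $Q=Q(X,e,r)$. A point of $Q$ is *bad for $E$* if it lies in $E\setminus O_{1/M}E$. We need only consider the sets that have a bad point.

*Step 1: these sets are all anchored.* Let $E$ be one of them, so that $E$ meets $Q$. If $E\supset E_0$, it satisfies (a). If $E\subset E_0$, Lemma 3(2) for $E_0$ shows that $(X,-e)$ is a $K$-anchor of $E^*$ at scale $\sqrt K\,r$, and we apply Lemma 3(2) to $E^*$. In both cases, for some $A_1=A_1(d)$,
$$E\supset\{X+v:\ v\cdot e<-A_1(r^2+|v|^2)\}.\tag{8}$$

For $Y\in Q$, the ball $\{Y+r^2e+v:\ v\cdot e<-\frac M2|v|^2\}$ has radius $1/M$ and contains $Y$. If $M\ge8A_1$, its points with $v\cdot e\le-Cr^2$ lie in the ball (8). Its other points lie in $Q(X,e,\rho)$, where $\rho=C'r$ and $C'\ge A_1$ does not depend on $M$. Since $E$ has a bad point, it cannot contain this box. So $(X,e)$ is an $A_1$-anchor of $E$ at scale $\rho$.

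From now on $(x,y)$ denotes the point $X+\rho x+\rho^2ye$, with $x\perp e$. Volumes are measured in these coordinates, while balls of $\mathbb R^d$, boxes and normals refer to the original metric.

Lemma 3 provides harmonic functions $w_E$ on $\{|x|<8\}$, with $|w_E|\le C$, such that $E$ is trapped between $w_E\pm\tau$ over $\{|x|<7\}$. Let $f_E(x)$ be the least height, in this cylinder, of a point outside $E$. The function $f_E$ is lower semicontinuous, increases with $E$, and satisfies $|f_E-w_E|\le\tau$.

*Step 2: from paraboloids to balls.* Let $|x_1|\le2$, and let $l$ be an affine function with coefficients bounded by $C$. Suppose that
$$f_E(x)\ge l(x)-C|x-x_1|^2\qquad\text{for }|x|<7.\tag{9}$$
We claim that, for $M$ large, $E$ contains the ball of radius $1/M$ tangent from below to the graph of $l$ at $Y_1=(x_1,l(x_1))$.

This ball is $\{Y_1+v:\ v\cdot e_1<-\frac M2|v|^2\}$, where $|e_1-e|\le C\rho$. Its points with $|x|<7$ lie below the graph of $f_E$, by (9). For its other points $|v|\ge\rho$, so that
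$$(Y_1+v-X)\cdot e\le\big(C-\tfrac M2\big)|v|^2,$$
and (8) applies. This proves the claim. The ball contains each point $(x_1,y)$ with $-C\le y<l(x_1)$.

Taking for $l$ a tangent function of $w_E-\tau$, we see that the bad points of $E$ satisfy
$$|y-w_E(x)|\le\tau.\tag{10}$$

*Step 3: reduction to a thin cell.* Cover $\{|x|<1\}$ by $C\theta^{-n}$ balls $B(x_0,\theta)$ with $|x_0|<1$. For each $x_0$, sort the sets into $C\theta^{-2}$ groups, in each of which the values $w_E(x_0)$ differ by at most $\theta^2$. It suffices to prove that the bad points of one group, above $B(x_0,\theta)$, have volume at most $C\theta^{n+5/2}$. The total is then at most $C\sqrt\theta$.

Let $E_1\subset\dots\subset E_k$ be a group, with associated functions $w_i$ and $f_i$. The function $w_i-w_1+2\tau$ is nonnegative and harmonic on $\{|x|<7\}$, and it is at most $C\theta^2$ at $x_0$. By Harnack's inequality, its gradient is at most $C\theta^2$ on $\{|x|\le2\}$.

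Let $q$ be the second-order Taylor polynomial of $w_1$ at $x_0$, which is harmonic. Put $c_i=w_i(x_0)-w_1(x_0)$, so that $|c_i|\le\theta^2$. On $\overline B(x_0,3\theta)$ we have
$$|f_i-q-c_i|\le C\theta^3,\qquad|\nabla w_i-\nabla q|\le C\theta^2.\tag{11}$$
By (10), the bad points under consideration lie in
$$\mathcal R=\{|x-x_0|<2\theta+C\theta^{3/2},\ \ -C\theta^3<y-q(x)<c_k+C\theta^3\},$$
whose volume satisfies
$$|\mathcal R|\le c_k|B(x_0,2\theta)|+C\theta^{n+5/2}.\tag{12}$$

*Step 4: sliding quadrics.* For $a\in B(x_0,2\theta)$, define
$$\pi_{a,b}(x)=q(x)+b-\tfrac12|x-a|^2,\qquad b_i(a)=\min_{|x-x_0|\le3\theta}\Big(f_i(x)-q(x)+\tfrac12|x-a|^2\Big).$$
Let $x_i(a)$ be a minimizer. It equals $a-\nabla b_i(a)$ almost everywhere, so it is measurable. We have $b_1\le\dots\le b_k$. By (11), $|b_i-c_i|\le C\theta^3$ and $|x_i(a)-a|\le C\theta^{3/2}$.

Consider the set $\mathcal T$ of triples $(i,a,h)$ with $i<k$ and $0<h<b_{i+1}(a)-b_i(a)$. Its measure telescopes:
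$$|\mathcal T|=\int_{B(x_0,2\theta)}(b_k-b_1)\,da\ \ge\ c_k|B(x_0,2\theta)|-C\theta^{n+3}.\tag{13}$$

Suppose that $|b|\le2\theta^2$, $b\le b_i(a)$ and $|x_1-x_0|\le5\theta/2$. Then the tangent function $l$ of $\pi_{a,b}$ at $x_1$ satisfies (9) for $E_i$. For $|x-x_1|\le\theta/2$, this follows from $f_i\ge\pi_{a,b}$. For $|x-x_1|\ge\theta/2$, it follows from $f_i\ge w_i-\tau$ and Taylor's formula, since $w_i-l$ has value $O(\theta^2)$ and gradient $O(\theta)$ at $x_1$.

The constant in (9) does not depend on $\theta$, and we now fix $M$ according to Step 2. Let $X_i(a)=(x_i(a),f_i(x_i(a)))$, which lies outside $E_i$. Let $e_i(a)$ be the upward normal to the graph of $\pi_{a,b_i(a)}$ at that point. By Step 2, $(X_i(a),e_i(a))$ is an $(M/2)$-anchor of $E_i$ at every scale.

We call a triple $(i,a,h)$ *regular* if
$$\sigma_\delta(X_i(a),e_i(a))\le\rho s,\qquad\text{where }s=\theta\sqrt h\le2\theta^2.$$

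*Step 5: regular triples produce points that are not bad.* For a regular triple, apply Lemma 3 to this anchor at scale $\rho s$. Its frame is tilted by an angle $O(\rho)$ with respect to ours. Within distance $5\rho s$ of $X_i(a)$, changing frames moves horizontal coordinates by $O(\rho)s$ and multiplies heights above the tangent plane by $1+O(\rho)$. The resulting error is $O(\rho)s^2$, which is at most $\tau s^2$ if $r_*$ is small.

In that neighbourhood, $E_i$ is therefore trapped between $\tilde w\pm2\tau s^2$, where $\tilde w$ is harmonic. Using also $f_i\ge\pi_{a,b_i(a)}$, we obtain
$$|f_i-\tilde w|\le2\tau s^2,\qquad|\tilde w-\pi_{a,b_i(a)}|\le Cs^2\qquad\text{on }B(x_i(a),3s).\tag{14}$$

Consider the points
$$\big(x,\ f_i(x)+(1-\theta)h\big),\qquad x\in B(x_i(a),s).\tag{15}$$
They lie in that neighbourhood, and they are outside $E_i$ because $s^2=\theta^2h$. They lie below the graph of $\pi_{a,b_i(a)+h}$, because $Cs^2<\theta h$. Since $b_i(a)+h<b_{i+1}(a)$, Steps 2 and 4 place them in $O_{1/M}E_{i+1}$. Consequently they are bad for no set of the group, and they belong to $\mathcal R\cap(E_{i+1}\setminus E_i)$.

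Fix $i$ and $h$, and hence $s$. Let $\mathcal A$ be the set of $a$ for which $(i,a,h)$ is regular, and let $U=\bigcup_{a\in\mathcal A}B(x_i(a),s)$. By (14), Lemma 5 applies to $f_i-q$, after rescaling by $s$ and subtracting an affine function. It gives
$$|\{a\in\mathcal A:\ x_i(a)\in B(x,s)\}|\le(1+\theta)|B(x,s)|\qquad\text{for }x\in U.$$
Integrating over $x\in U$, we get $|\mathcal A|\le(1+\theta)|U|$.

Now integrate in $h$, using the coordinates $(x,y-f_i(x))$, and sum over $i$. The points of $\mathcal R$ that are bad for no set of the group have volume at least
$$\frac{1-\theta}{1+\theta}\,|\mathcal T_{\rm reg}|.\tag{16}$$

*Step 6: there are few irregular triples.* To an irregular triple, attach the box $Q(X_i(a),e_i(a),\sigma)$, where $\sigma=\sigma_\delta(X_i(a),e_i(a))>\rho\theta\sqrt h$. The mean of $|\eta|^n$ on this box is at least $\delta$.

We have $\sigma\le\rho$. Indeed, $\sigma$ is small because $X$ is quiet. For small $r'\ge\rho$, the box $Q(X_i(a),e_i(a),r')$ lies in $Q(X,e,Cr')$, which is not $\delta'$-heavy, so the former is not $\delta$-heavy. All the attached boxes thus lie in $Q(X,e,C\rho)$.

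Lemma 4 selects disjoint boxes among them, with radii $\rho s_j$, and
$$\sum_js_j^{n+2}\le\frac{C}{\delta\rho^{d+1}}\int_{Q(X,e,C\rho)}|\eta|^n\le C\,\frac{\delta'}{\delta}=C\theta^{n+5}.$$
Let $\pi^j$, $a^j$ and $x^j$ be the touching quadric, its parameter and the contact abscissa of the $j$th selected box.

Consider an irregular triple assigned to $j$ by Lemma 4. Its contact abscissa and its slope differ by $O(s_j)$ from those of the $j$th box. Its contact point lies at height $O(s_j^2)$ from the $j$th tangent plane. The quadrics have the same bounded Hessian. Hence the affine function $\pi_{a,b_i(a)}-\pi^j$, whose gradient is $a-a^j$, has gradient $O(s_j)$ and value $O(s_j^2)$ at $x^j$. Moreover $h\le4s_j^2/\theta^2$. Writing $b=b_i(a)+h$, we obtain
$$|a-a^j|\le Cs_j,\qquad|\pi_{a,b}(x^j)-\pi^j(x^j)|\le C\theta^{-2}s_j^2.$$
These inequalities define a set of pairs $(a,b)$ of measure at most $C\theta^{-2}s_j^{n+2}$. The map $(i,a,h)\mapsto(a,b)$ is injective and preserves measure. Therefore
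$$|\mathcal T\setminus\mathcal T_{\rm reg}|\le C\theta^{n+3}.\tag{17}$$

By (13), (16) and (17), the points of $\mathcal R$ that are not bad have volume at least $c_k|B(x_0,2\theta)|-C\theta^{n+3}$. By (12), the bad ones have volume at most $C\theta^{n+5/2}$, as required. ∎

### 6.5 A good-$\lambda$ inequality

**Lemma 7.** *Let $M$ be as in Lemma 6. For every $\varepsilon>0$ there are $c,C,\gamma>0$, depending only on $d$ and $\varepsilon$, such that every countable nested family of $\eta$-sets satisfies, for all $\lambda>0$,*
$$|N(M\lambda)|\le\varepsilon|N(\lambda)|+C\lambda^{-n}\int_{\{|\eta|>c\lambda\}}|\eta|^n+|Z(\lambda)|,\tag{18}$$
*where $Z(\lambda)=\{Y:\ \|\eta\|_{L^d(B(Y,1/(\gamma\lambda)))}>\gamma\}$.*

*Proof.* By monotone convergence and scaling, we may assume that the family is finite and that $\lambda=1$. Take the parameters of Lemma 6. Decrease them so that Lemmas 3 and 4 apply with $A=1$, $\tau=1/64$ and threshold $\delta'$.

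Let $Y\in N(M)\setminus Z(1)$. Then $Y$ is $\gamma$-quiet, and $Y\in E\setminus O_1E$ for some member $E$. Lemma 1 shows that $t=\operatorname{dist}(Y,O_1E)$ and $\operatorname{dist}(Y,\mathbb R^d\setminus E)$ are both at most $2\omega$.

Choose a ball $B(z,1)\subset E$ with $Y=z+(1+t)e$ and $|e|=1$. It contains $\{Y+v:\ v\cdot e<-t-|v|^2\}$. Set
$$r=\max\Big(\sqrt t,\ \ \sigma_{\delta'}(Y,e),\ \ \inf\{r':Q(Y,e,r')\not\subset E\}\Big).$$
We have $r>0$ because $E$ is open, and $r$ is as small as we wish if $\gamma$ is small. The pair $(Y,e)$ is a $1$-anchor of $E$ at scale $2r$. Writing $Q_Y=Q(Y,e,2r)$, we claim that
$$|Q_Y|\le C_d\,|N(1)\cap Q_Y|+\frac{C_d}{\delta'}\int_{Q_Y\cap\{|\eta|^n>\delta'/2\}}|\eta|^n.\tag{19}$$

This is clear if $r=\sigma_{\delta'}(Y,e)$. Otherwise $t=r^2$ or $Q(Y,e,r)\subset E$. Let $w$ be given by Lemma 3 at scale $2r$. Since $Y\in E$, we have $w(0)+t\ge\frac{15}{16}r^2$ in both cases. Also $|\nabla w|\le C_dr$ on $\{|x|<r\}$. So, for a small $c_0=c_0(d)$, the set
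$$D=\{|x|<c_0r,\ \ r^2/8<y+t<r^2/4\}$$
lies in $E\cap Q_Y$. It suffices to show that $D$ does not meet $O_1E$.

Suppose that $W\in D$ belongs to a unit ball $B'\subset E$. For some unit vector $e'$, the ball $B'$ contains $\{W+v:\ v\cdot e'<-|v|^2\}$. The argument of (7) gives $|e-e'|\le C_dr$. The vector $v=Y-te-W$ satisfies $|v|\le2c_0r$, and
$$v\cdot e'\le-r^2/8+2C_dc_0r^2<-|v|^2$$
if $c_0$ is small. Thus $Y-te$ belongs to the open set $O_1E$. This contradicts the definition of $t$ if $t>0$, and the choice of $Y$ if $t=0$. So (19) holds.

By Lemma 4, there are disjoint boxes $Q_{Y_j}$ whose enlargements $Q(Y_j,e_j,2Lr_j)$ cover $N(M)\setminus Z(1)$. Lemma 6 gives
$$|N(M)\setminus Z(1)|\le C_d\,\varepsilon\sum_j|Q_{Y_j}|.$$
We conclude by summing (19) and renaming $\varepsilon$. ∎

### 6.6 End of the proofs of Theorems 1 and 2

Let $\eta\in L^p$ be a certificate of $u$, where $p\ge d$. Choose a countable dense set of levels $t\neq0$ for which $\{u>t\}$ is an $\eta$-set, and let $\mathcal E$ be the resulting nested family.

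If $u_r(x)<t<u(x)$, then $x\notin O_r\{u>t\}$. Hence $\{u_r<u\}\subset N(1/r)$ up to a null set. Since $u$ has compact support, all the sets $N(\lambda)$ lie in a fixed ball.

Apply Lemma 7 with $\varepsilon=M^{-p}/2$. Multiply (18) by $\lambda^{p-1}$ and integrate over $(\lambda_0,\Lambda)$. The truncated integrals of $\lambda^{p-1}|N(\lambda)|$ are finite, so the first term on the right can be absorbed. Since $p>n$, letting $\Lambda\to\infty$ yields
$$\int_0^\infty\lambda^{p-1}|N(\lambda)|\,d\lambda\le C\int_0^{M\lambda_0}\lambda^{p-1}|N(\lambda)|\,d\lambda+C\|\eta\|_{L^p}^p+C\int_{\lambda_0}^\infty\lambda^{p-1}|Z(\lambda)|\,d\lambda.\tag{20}$$

If $p=d$, the absolute continuity of $\int|\eta|^d$ provides $\lambda_0$ such that $Z(\lambda)=\emptyset$ for all $\lambda\ge\lambda_0$. The right-hand side of (20) is then finite.

If $p>d$, take $\lambda_0=0$. For $c'$ small and $Y\in Z(\lambda)$, the integral of $|\eta|^d1_{\{|\eta|>c'\lambda\}}$ over $B(Y,1/(\gamma\lambda))$ exceeds $\gamma^d/2$. By Fubini's theorem,
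$$|Z(\lambda)|\le C\lambda^{-d}\int_{\{|\eta|>c'\lambda\}}|\eta|^d.$$
The right-hand side of (20) is therefore at most $C(d,p)\|\eta\|^p_{L^p}$.

The same estimates for $-u$ control the sets $\{u^r>u\}$. Formula (2) now gives the implication $2\Rightarrow3$ of Theorem 1, and Theorem 2. ∎

## References

[1] F. Alter, V. Caselles, A. Chambolle. Evolution of characteristic functions of convex sets in the plane by the minimizing total variation flow. *Interfaces Free Bound.* 7, 2005.

[2] L. Ambrosio, V. Caselles, S. Masnou, J.-M. Morel. Connected components of sets of finite perimeter and applications to image processing. *J. Eur. Math. Soc.* 3, 2001.

[3] L. Ambrosio, E. Paolini. Partial regularity for quasi minimizers of perimeter. *Ricerche Mat.* 48, 1999.

[4] E. Barozzi. The curvature of a set with finite area. *Rend. Lincei Mat. Appl.* 5, 1994.

[5] E. Bombieri, E. De Giorgi, E. Giusti. Minimal cones and the Bernstein problem. *Invent. Math.* 7, 1969.

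[6] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29, 2019.

[7] K. Bredies, M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. PDE* 59, 2020.

[8] K. Bredies, M. Holler. A pointwise characterization of the subdifferential of the total variation functional. Preprint, 2016.

[9] M. Burger, S. Osher. Convergence rates of convex variational regularization. *Inverse Problems* 20, 2004.

[10] L. Caffarelli. Interior a priori estimates for solutions of fully non-linear equations. *Ann. of Math.* 130, 1989.

[11] L. Caffarelli, A. Córdoba. An elementary regularity theory of minimal surfaces. *Differential Integral Equations* 6, 1993.

[12] A. Chambolle, V. Duval, G. Peyré, C. Poon. Geometric properties of solutions to the total variation denoising problem. *Inverse Problems* 33, 2017.

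[13] A. Cianchi, V. Maz'ya. Second-order two-sided estimates in nonlinear elliptic problems. *Arch. Ration. Mech. Anal.* 229, 2018.

[14] Y. De Castro, V. Duval, R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709.

[15] V. Duval, J.-F. Aujol, Y. Gousseau. The TVL1 model: a geometric point of view. *Multiscale Model. Simul.* 8, 2009.

[16] W. Fleming. Functions with generalized gradient and generalized surfaces. *Ann. Mat. Pura Appl.* 44, 1957.

[17] E. Giusti. *Minimal Surfaces and Functions of Bounded Variation.* Birkhäuser, 1984.

[18] E. Gonzalez, U. Massari, I. Tamanini. Boundaries of prescribed mean curvature. *Rend. Lincei Mat. Appl.* 4, 1993.

[19] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, 2012.

[20] U. Massari. Frontiere orientate di curvatura media assegnata in $L^p$. *Rend. Sem. Mat. Univ. Padova* 53, 1975.

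[21] G. Matheron. *Random Sets and Integral Geometry.* Wiley, 1975.

[22] Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations.* American Mathematical Society, 2001.

[23] O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32, 2007.

[24] T. Schmidt, J. H. Schütt. The optimal Hölder exponent in Massari's regularity theorem. arXiv:2304.10923.

[25] T. Schmidt, J. H. Schütt. Partial regularity for variational integrals with Morrey-Hölder zero-order terms, and the limit exponent in Massari's regularity theorem. arXiv:2410.03338.
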